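\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Fourth-Root Law for Adaptive Sampling in Pairwise Learning: Sharp PAC-Bayes Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
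We ask how much data-adaptive sampling can increase the generalization gap of pairwise stochastic gradient descent (SGD) and stochastic gradient descent ascent (SGDA). Let $K-1$ be the KL divergence of the sampled index sequence from uniform sampling. For convex problems with $n$ examples and the standard step sizes, the existing PAC-Bayes bound is of order $K\log^2n/\sqrt n$. For non-smooth losses, where $T=n^2$ iterations are used, we reduce it to $K^{1/4}/\sqrt n$. The fourth root is the true rate: we prove lower bounds that match it up to a constant for SGDA and up to a factor $(\log n)^{1/4}$ for SGD. Smoothness changes the exponent. The cost of adaptivity drops from $(K/T)^{1/4}$ to $(K/T)^{1/2}\log(eT/n)$, which for SGDA with $T=n$ is again optimal up to a constant. The upper bounds chain over perturbed runs that omit examples and skip iterations at the same time. The lower bounds use samplers that write a short checksum of the training set into the model.
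\end{abstract}

\section{Introduction}

In ranking, AUC maximization and metric learning, the loss is evaluated on two examples at once. There are quadratically many training pairs, so such models are usually fitted by SGD, or by SGDA when the objective is a minimax problem. The pairs need not be drawn uniformly, and many methods favour those that currently look informative \citep{zhao15,wu17}. A sampler that inspects the data is, however, one more way in which the model can overfit.

\citet{zhou25a} bound this effect by regarding the law $\QQ$ of the index sequence as a PAC-Bayes posterior, with uniform sampling $\PP$ as the prior. Put $K=1+\KL(\QQ\|\PP)$. At fixed confidence and with the standard step sizes, their Theorems 4.3 and 4.6 bound the generalization gap by $O(K\log^2n/\sqrt n)$. This leaves little room for adaptivity. A sampler that changes the probabilities by factors $1\pm\epsilon$ at each of $T$ steps can have $K$ of order $\epsilon^2T$. In the non-smooth case $T=n^2$, so the bound is informative only if $\epsilon\ll n^{-3/4}$.

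We determine the correct dependence on $K$. For the sampler just described, our bound is $O(\sqrt\epsilon+1/\sqrt n)$. The exponent $1/4$ behind it reflects an interaction between two sources of information. The gradients record a blurred copy of the training set in the model, and the sampler can add a short message that makes this copy decodable.

We make the following contributions.
\begin{itemize}
\item We prove a PAC-Bayes bound for pairwise algorithms with nearly nonexpansive updates, in which the divergence enters through $(K/T)^{1/4}$, with no logarithmic factor. For smooth losses the exponent improves to $1/2$.
\item We deduce bounds for SGD and SGDA that improve all four rates of \citet{zhou25a}; see Table~\ref{tab}. At these step sizes the gap vanishes whenever $K=o(T)$.
\item We show that neither exponent can be improved. For SGDA, both rates in Table~\ref{tab} are exact up to constants.
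\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} states the general bound, its two applications and the lower bounds. All proofs are in the appendices.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|c|c|}\hline
Algo.&Asm.&$T$, $\eta$&\citet{zhou25a}&Upper bound&Lower bound\\\hline
SGD&L,C&$n^2$, $T^{-3/4}$&$K\log^2n/\sqrt n$&$K^{1/4}/\sqrt n$&$(K/\log n)^{1/4}/\sqrt n$\\
&L,S,C&$n$, $T^{-1/2}$&$K\log^2n/\sqrt n$&$\sqrt{K/n}$&open\\\hline
SGDA&L,C&$n^2$, $T^{-3/4}$&$K\log^2n/\sqrt n$&$K^{1/4}/\sqrt n$&$K^{1/4}/\sqrt n$\\
&L,S,C&$n$, $T^{-1/2}$&$K\log^2n/\sqrt n$&$\sqrt{K/n}$&$\sqrt{K/n}$\\\hline
\end{tabular}
\caption{Order of the gap at fixed confidence for bounded losses that are Lipschitz (L), smooth (S), and convex or convex-concave (C). The last two columns are Theorems~\ref{thm:sgd}, \ref{thm:sgda} and~\ref{thm:low}. The lower bounds cover $1\lesssim K\le T$ for SGDA and $\log n\lesssim K\le T/\log n$ for SGD.}
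\label{tab}
\end{table}

\section{Related Work}\label{sec:rel}

\textbf{Adaptive Sampling and PAC-Bayes.}
The idea of placing the prior on the index sequence of SGD is due to \citet{london17}. His bound grows like $\sqrt K$, but it multiplies the stability parameter by $\sqrt n$, so it does not vanish at the step sizes of Table~\ref{tab}. \citet{zhou23} removed this factor at the price of linear growth in $K$. Their approach was extended to pairwise losses by \citet{zhou25a,zhou25b} and used to design samplers by \citet{zhou25c}. Our comparisons refer to the statements in \citet{zhou25a}. The proof given there also produces the term $Mn^{-5/6}(\E_\PP(\QQ/\PP)^6)^{1/6}$, which it treats as negligible. By Jensen's inequality this term is at least $Mn^{-5/6}e^{5\KL(\QQ\|\PP)/6}$. Our proofs do not use that result and produce no such term.

\textbf{Generalization through Algorithmic Stability.}
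The tail bound of \citet{be02} for $\beta$-uniformly stable algorithms was sharpened by \citet{fv19} and \citet{bkz20}, and carried over to pairs by \citet{lei20}. \citet{nn26a} recently removed the last factor $\log n$. The remaining term $\beta\log(1/\delta)$ cannot be improved \citep{dew26,nn26b}, and a change of measure turns it into $\beta K$. We therefore use the structure of the individual updates. The properties we need are known from \citet{hrs16} and \citet{bassily20} for SGD, from \citet{farnia21} and \citet{lei21} for SGDA, and from \citet{rock76} for proximal steps.

\textbf{Chaining and Lower Bounds.}
Chaining has been combined with PAC-Bayes by \citet{ab07} and \citet{clerico22}. Our chain also borrows dyadic held-out sets from \citet{fv19} and \citet{bkz20}, random data subsets from \citet{negrea19}, and sparsification by sampling from Maurey's method \citep{pisier81}. Convex losses that vanish on the training set but not on fresh examples go back to \citet{sss10} and \citet{feldman16}. Our checksum resembles a secure sketch \citep{dodis08}, and its logarithm-free version adapts padded random partitions \citep{bartal96}.

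\section{Preliminaries}\label{sec:pre}

\subsection{Pairwise Learning and $U$-statistics}

Let $S=(z_1,\dots,z_n)\sim\D^n$ with $n\ge2$. Let $\X$ be a closed convex subset of a Euclidean space, and let the loss satisfy $\ell(x;z,z')\in[0,M]$ for $x\in\X$. The loss need not be symmetric in $z,z'$, and all maps are assumed measurable. The risk and the empirical risk are
\[
R(x)=\E_{z,z'\sim\D}\,\ell(x;z,z'),\qquad
R_S(x)=\frac1{n(n-1)}\sum_{i\ne j}\ell(x;z_i,z_j).
\]
A \emph{kernel} is a scalar or vector function $f(z,z')$, and $\D^2f$ is its population mean. We write $\ell(x)$ for the kernel $\ell(x;\cdot,\cdot)$. Hoeffding's representation expresses a $U$-statistic as an average over permutations $\pi$ of means of independent terms:
\begin{equation}\label{eq:hoef}
\frac1{n(n-1)}\sum_{i\ne j}f(z_i,z_j)
=\frac1{n!}\sum_\pi\frac1{\lfloor n/2\rfloor}\sum_{i=1}^{\lfloor n/2\rfloor}f(z_{\pi(2i-1)},z_{\pi(2i)}).
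\end{equation}

\subsection{Connection with the PAC-Bayesian Framework}

The algorithm reads a sequence $\phi=(\phi_1,\dots,\phi_T)$ of ordered pairs $\phi_t=(i_t,j_t)$ with $i_t\ne j_t$, and returns $A(S;\phi)$. Its generalization gap is $G(S,\phi)=(R-R_S)(A(S;\phi))$. The prior $\PP$ is uniform on these sequences. A posterior $\QQ$ is any law on them. It may depend on $S$ and need not be a product, so it describes any sampler that adapts during training. For a confidence parameter $\delta\in(0,1)$ we write
\[
K=1+\KL(\QQ\|\PP),\qquad \kappa=K/T,\qquad p=\log(e/\delta).
\]

\subsection{Connection with the Algorithmic Stability Framework}

An algorithm is $\beta$-uniformly stable if replacing one training example changes its loss by at most $\beta$ on every test input. We use a condition on single updates.

\begin{assumption}[Stable updates]\label{ass:upd}
The output is $x_{T+1}$, where $x_1\in\X$ is fixed and $x_{t+1}=F_t(x_t;z_{i_t},z_{j_t})$. There are $h>0$ and $\gamma\in[0,1]$ such that every $F=F_t(\cdot;z,z')$ maps $\X$ to itself and satisfies
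\[
\|F(x)-x\|\le h,\qquad \|F(x)-F(y)\|\le(1+\gamma)\|x-y\|\qquad(x,y\in\X).
\]
\end{assumption}

\section{Main Results}\label{sec:main}

We begin with a bound for all algorithms with stable updates, and then specialize it. The notation $\lesssim$ hides an absolute constant. Under Assumption~\ref{ass:upd} with $\gamma>0$, it hides a factor $Ce^{C\gamma T}$ with $C$ absolute. No constant depends on the dimension.

\begin{theorem}[Generalization under adaptive sampling]\label{thm:main}
Let Assumption~\ref{ass:upd} hold with $T\ge n$, let $\ell$ be $L$-Lipschitz on $\X$, and put $\rho=hT/\sqrt n$. With probability at least $1-\delta$ over $S$, the following hold for all $\QQ$.
\begin{itemize}
\item[1)] $\displaystyle|\E_\QQ G|\lesssim L\rho\Big(\kappa^{1/4}+\frac{\min\{p,\sqrt p\log n\}}{\sqrt n}\Big)+M\sqrt{\kappa+\frac pn}$.
\item[2)] $\displaystyle|\E_\QQ G|\lesssim(M+L\rho\log n)\sqrt{\frac{K+p}n}$.
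\item[3)] If $\nabla\ell$ is bounded by $L$ and $\alpha$-Lipschitz on $\X$, then
\[
|\E_\QQ G|\lesssim(M+L\rho+\alpha\rho^2)\sqrt{\kappa+\frac pn}+\alpha\rho^2\sqrt\kappa\,\log\frac Tn.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It compares the true run with a run that omits a fraction $\theta$ of the examples and keeps about $n/\theta$ of the iterations. The two outputs are at distance about $\rho\sqrt\theta$. The shorter run depends on its $n\theta$ omitted examples only through the sampler, whose divergence on the retained iterations is about $n\kappa/\theta$. Testing on the omitted examples is therefore useful as long as $\theta\ge\sqrt\kappa$. At that scale the distance is $\rho\kappa^{1/4}$.

\subsection{Stability and Generalization of SGD}

Let $\X=\W$ and let $\Pi_\W$ be the Euclidean projection. Pairwise SGD is
\[
w_{t+1}=\Pi_\W\big(w_t-\eta\nabla\ell(w_t;z_{i_t},z_{j_t})\big),
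\]
where $\nabla\ell$ may be a subgradient. We include the projection because a convex loss that is bounded on the whole space is constant. It has no effect when the unprojected iterates stay in $\W$.

\begin{assumption}[Convex and Lipschitz]\label{ass:cvx}
Each $\ell(\cdot;z,z')$ is convex on the ambient space, and its subgradients at points of $\W$ have norm at most $L$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:sm}
Each $\ell(\cdot;z,z')$ has an $\alpha$-Lipschitz gradient on the ambient space.
\end{assumption}

\begin{lemma}[Stable updates for pairwise SGD]\label{lem:sgd}
Let Assumption~\ref{ass:cvx} hold and put $h=\eta L$.
\begin{itemize}
\item[1)] There is an algorithm satisfying Assumption~\ref{ass:upd} with $\gamma=0$ whose output is within $h\sqrt T$ of that of SGD, for all $S$ and $\phi$.
\item[2)] Under Assumption~\ref{ass:sm} with $\eta\le2/\alpha$, SGD itself satisfies Assumption~\ref{ass:upd} with $\gamma=0$.
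\end{itemize}
\end{lemma}

\begin{theorem}[Generalization bounds for pairwise SGD]\label{thm:sgd}
Let Assumption~\ref{ass:cvx} hold, let $T\ge n$, and put $\rho=L\eta T/\sqrt n$. With probability at least $1-\delta$ over $S$, the following hold for all $\QQ$.
\begin{itemize}
\item[1)] Without any smoothness,
\begin{equation}\label{eq:ns}
|\E_\QQ G|\lesssim L^2\eta\Big(\sqrt T+\frac Tn\min\{p,\sqrt p\log n\}+\frac{T^{3/4}K^{1/4}}{\sqrt n}\Big)+M\sqrt{\frac KT+\frac pn}.
\end{equation}
\item[2)] Under Assumption~\ref{ass:sm} with $\eta\le2/\alpha$,
\begin{equation}\label{eq:sm}
|\E_\QQ G|\lesssim(M+L\rho+\alpha\rho^2)\sqrt{\frac KT+\frac pn}+\alpha\rho^2\sqrt{\frac KT}\,\log\frac Tn.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Let $L,M,\alpha$ be constants. With $T=n^2$ and $\eta=T^{-3/4}$, \eqref{eq:ns} and $|G|\le M$ give the rate $(K^{1/4}+p)/\sqrt n$. With $T=n$ and $\eta=T^{-1/2}$, \eqref{eq:sm} gives $\sqrt{(K+p)/n}$. In both cases \citet{zhou25a} state $(K+p)\log^2n/\sqrt n$.

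The improvement is not confined to these choices. If $T<n$, we can append identity updates with uniform indices, which leaves $K$ unchanged. Theorem~\ref{thm:main}, part 2), then gives for every $T$
\[
|\E_\QQ G|\lesssim\sqrt{K+p}\,\Big(L^2\eta\Big(1+\frac Tn\Big)\log n+\frac M{\sqrt n}\Big)
\]
in the smooth case, and the same bound plus $L^2\eta\sqrt T$ in the non-smooth case.
\end{remark}

\subsection{Stability and Generalization of SGDA}

Now $x=(w,v)$ and $\X=\W\times\V$. Pairwise SGDA is
\[
x_{t+1}=\Pi_\X\big(x_t-\eta g(x_t;z_{i_t},z_{j_t})\big),\qquad g=(\nabla_w\ell,-\nabla_v\ell).
\]
As in \citet{zhou25a}, the gap is $R-R_S$ evaluated at the output pair.

\begin{assumption}[Convex-concave and Lipschitz]\label{ass:cc}
Each $\ell(\cdot,\cdot;z,z')$ is convex in $w$ and concave in $v$ on the ambient space. On $\X$, its subgradients in $w$ and supergradients in $v$ have norm at most $L$.
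\end{assumption}

\begin{lemma}[Stable updates for pairwise SGDA]\label{lem:sgda}
Let Assumption~\ref{ass:cc} hold and put $h=\sqrt2\eta L$.
\begin{itemize}
\item[1)] The conclusion of Lemma~\ref{lem:sgd}, part 1), holds for SGDA.
\item[2)] Under Assumption~\ref{ass:sm} with $\eta\le1/\alpha$, SGDA satisfies Assumption~\ref{ass:upd} with $\gamma=\alpha^2\eta^2/2$.
\end{itemize}
\end{lemma}

\begin{theorem}[Generalization bounds for pairwise SGDA]\label{thm:sgda}
Let Assumption~\ref{ass:cc} hold and let $T\ge n$. With probability at least $1-\delta$ over $S$, the following hold for all $\QQ$.
\begin{itemize}
\item[1)] SGDA satisfies \eqref{eq:ns}.
\item[2)] Under Assumption~\ref{ass:sm} with $\eta\le1/\alpha$, SGDA satisfies \eqref{eq:sm} with the right side multiplied by $e^{C\alpha^2\eta^2T}$.
\end{itemize}
\end{theorem}

\subsection{Lower Bounds}

Both step sizes in Table~\ref{tab} satisfy $\eta T=\sqrt n$, and we adopt this normalization.

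\begin{theorem}[The exponents are optimal]\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Let $T\ge n$, $\eta=\sqrt n/T$ and $\varepsilon_0=\max\{n^{-2},n^2/T^2\}$. In each case below there is a convex or convex-concave problem with $L,M\le C$ for which, with probability at least $1/2$ over $S$, some product posterior with $\KL(\QQ\|\PP)\le\varepsilon T$ has the stated gap.
\begin{itemize}
\item[1)] SGDA, $C\varepsilon_0\le\varepsilon\le1$: $\ \E_\QQ G\ge c\,\varepsilon^{1/4}$.
\item[2)] SGD, $C\varepsilon_0\log n\le\varepsilon\le1/\log n$: $\ \E_\QQ G\ge c(\varepsilon/\log n)^{1/4}$. In the same range there is a $2$-smooth problem with $\E_\QQ G\ge c(\varepsilon/\log n)^{1/2}$.
\item[3)] SGDA with a $1$-smooth loss, $C/n\le\varepsilon\le1$: $\ \E_\QQ G\ge c\,\varepsilon^{1/2}$.
\end{itemize}
\end{theorem}

\begin{remark}
For these parameters and fixed $\delta$, \eqref{eq:ns} is $O(\varepsilon_0^{1/4}+\varepsilon^{1/4})$. So part 1) matches it throughout the range where the divergence term dominates. Part 3) matches \eqref{eq:sm} up to a constant when $T=O(n)$, and up to $\log(eT/n)$ in general. Parts 1) and 2) also show that no bound of the form $(n^{-1/2}+\sqrt{K/T})\,\mathrm{polylog}(n)$ holds for non-smooth losses at $T=n^2$. For smooth SGD, part 2) shows that the exponent $1/2$ is optimal at $T=n^2$, but its range is empty at $T=n$. We do not know whether $\sqrt{K/n}$ is optimal in that case.
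\end{remark}

\section*{Conclusions}

For convex and convex-concave pairwise problems, the worst-case cost of adaptive sampling is governed by $(K/T)^{1/4}$, and by $(K/T)^{1/2}$ when the loss is smooth. At the standard step sizes the rates for SGDA are exact up to constants. Two questions remain for SGD: whether the factor $(\log n)^{1/4}$ between the non-smooth bounds can be closed, and what the smooth rate is when $T=n$.

\appendix
\section{Proof of the General Bound}\label{app:main}

We first collect three known facts. For $I\subseteq[T]$, let $\QQ_I$ be the law of $\phi_I=(\phi_t)_{t\in I}$.

\begin{lemma}[Change of measure]\label{lem:dv}
For every function $g$, $\E_\QQ g\le\KL(\QQ\|\PP)+\log\E_\PP e^g$. If $I$ is a random set with $\Pr(t\in I)\le q$ for all $t$, then $\E_I\KL(\QQ_I\|\PP_I)\le q\,\KL(\QQ\|\PP)$.
\end{lemma}

\begin{proof}
The first claim is the Donsker--Varadhan inequality, and the second is a form of Shearer's inequality. For the latter, let $d_t=\E_\QQ\KL(\QQ(\phi_t\in\cdot\mid\phi_1,\dots,\phi_{t-1})\|\PP_t)$. The chain rule gives $\sum_td_t=\KL(\QQ\|\PP)$. Together with convexity of the divergence, it also gives $\KL(\QQ_I\|\PP_I)\le\sum_{t\in I}d_t$.
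\end{proof}

\begin{lemma}\label{lem:u}
Let $f$ be a fixed kernel with values in a Euclidean unit ball, and let $\widehat f$ be its $U$-statistic on $m\ge2$ i.i.d.\ examples. Then $\E\exp(cm\|\widehat f-\D^2f\|^2)\le2$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:hoef} and Jensen's inequality, we may replace $\widehat f$ by a mean of $m'=\lfloor m/2\rfloor$ independent terms. The norm of its error has expectation at most $1/\sqrt{m'}$ and bounded differences $2/m'$. Apply McDiarmid's inequality.
\end{proof}

\begin{lemma}[{\citealp[Corollary 1]{nn26a}}]\label{lem:nn}
For a $\beta$-uniformly stable algorithm on $m$ i.i.d.\ examples with a pointwise loss in $[0,M]$, the $L_q$ norm of the generalization gap is at most $33q\beta+M\sqrt{2q/m}$ for every $q\ge2$.
\end{lemma}

\subsection*{Heavily used examples}

Put $\bar N=T/n\ge1$, and let $N_i$ be the number of pairs in $\phi$ that contain $i$. Sort these counts as $N_{(1)}\ge\dots\ge N_{(n)}$, breaking ties by index. Let $j$ be the largest integer with $N_{(j)}>20\bar N\log(en/j)$, or $0$ if there is none. Let $B(\phi)$ consist of the first $j$ indices in this order. Write $\Psi(j)=j\log(en/j)$ and $\Psi(0)=0$, so that $\Psi(j)\ge j$ and $\binom nj\le e^{\Psi(j)}$.

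\begin{lemma}\label{lem:heavy}
For every $\phi$ and $q\in\{2,4\}$, $\sum_{i\notin B(\phi)}N_i^q\lesssim n\bar N^q$. For every $\QQ$, $\E_\QQ\Psi(|B(\phi)|)\le K/\bar N$.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{j\le n}\log^q(en/j)\lesssim n$. Fix a set of $j\ge1$ indices. Under $\PP$, the number $X$ of pairs that meet it is binomial with mean at most $2j\bar N$, so $\E_\PP e^X\le e^{4j\bar N}$. If this set is $B(\phi)$, then $X>10\bar N\Psi(j)$. Hence
\[
\PP(|B|=j)\le e^{\Psi(j)+4j\bar N-10\bar N\Psi(j)}\le e^{-5\bar N\Psi(j)}.
\]
Thus $\E_\PP e^{\bar N\Psi(|B|)}\le1+\sum_{j\ge1}e^{-4j}\le e$, and Lemma~\ref{lem:dv} gives the second claim.
\end{proof}

\subsection*{Perturbed runs}

Theorem~\ref{thm:main} is trivial for $n<4$, so let $n\ge4$. For $2\le k\le J=\lfloor\log_2n\rfloor$ put
\[
\theta_k=2^{-k},\qquad b_k=\lceil\theta_k\bar N\rceil,\qquad K_k=K/b_k.
\]
Then $n\theta_k\ge1$ and $1\le b_k\le\bar N$.

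We introduce auxiliary randomness that is independent of $S$ and $\phi$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Independently for each $k$, cut time into consecutive blocks of length $b_k$, padding the last block with identity steps, and choose one uniform time from each block. Let $I_k\subseteq[T]$ be the chosen times that are not padding.

Given $B\subseteq[n]$, define weights
\[
\xi_i^k=\begin{cases}0,&i\notin B,\ U_i\le\theta_k,\\2,&i\notin B,\ U_i>1-\theta_k,\\1,&\text{otherwise},\end{cases}
\qquad H_k=\{i:\xi_i^k=0\}.
\]
The $k$-th perturbed run starts at $x_1$. For each $t\in I_k$ in increasing order, it applies $F_t(\cdot;z_{i_t},z_{j_t})$ exactly $b_k\xi^k_{i_t}\xi^k_{j_t}$ times. Call its output $x^{(k)}$, and write $x=x_{T+1}$ for the true output. For fixed $\phi$, $B$ and auxiliary randomness, $x^{(k)}$ does not depend on the examples in $H_k$. Also $H_k\subseteq H_{k-1}$. We take $B=B(\phi)$ unless stated otherwise.

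\begin{lemma}\label{lem:close}
For all $S$ and $\phi$, $\E\|x^{(k)}-x\|^4\lesssim\rho^4\theta_k^2$, where the expectation is over the auxiliary randomness.
\end{lemma}

\begin{proof}
We drop the index $k$ and use two observations. First, each run has at most $8T$ updates, so inserting or deleting one update moves the output by at most $he^{8\gamma T}\lesssim h$. Second, for an update $F$, the map $u=\mathrm{Id}-F$ satisfies $\|u\|\le h$ and $\ip{u(y)-u(y')}{y-y'}\ge-\gamma\|y-y'\|^2$. Consequently,
\begin{equation}\label{eq:mono}
\|y-y'-d\|\le r\quad\Longrightarrow\quad\ip{u(y)-u(y')}d\ge-\gamma(\|d\|+r)^2-2hr.
\end{equation}

\emph{Step 1: reweighting the examples.} Let $a_t=\xi_{i_t}\xi_{j_t}\in\{0,1,2,4\}$. Since $i_t\ne j_t$, we have $\E a_t=1$ and $\Pr(a_t\ne1)\le4\theta$. Let $(x_t^\xi)$ be the run that applies the $t$-th update $a_t$ times for every $t\in[T]$, and put $d_t=x_t^\xi-x_t$.

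If $a_t=1$, then $\|d_{t+1}\|\le(1+\gamma)\|d_t\|$. Otherwise, let $y_l$ be the result of $l$ applications of $F_t$ to $x_t^\xi$. Then
\[
d_{t+1}=d_t-(a_t-1)u_t(x_t)-\sum_{0\le l<a_t}\big(u_t(y_l)-u_t(x_t)\big),\qquad\|d_{t+1}-d_t\|\le5h.
\]
Using \eqref{eq:mono} with $r=3h$, we obtain in both cases
\begin{equation}\label{eq:rec}
\|d_{t+1}\|^2\le(1+16\gamma)\|d_t\|^2-2(a_t-1)\ip{u_t(x_t)}{d_t}+Ch^2\I[a_t\ne1].
\end{equation}
Let $d_t'$ be the value of $d_t$ after resetting $\xi_{i_t}$ and $\xi_{j_t}$ to $1$, and let $\tilde N_i=N_i\I[i\notin B]$. Then $d_t'$ is independent of $a_t$, and $\|d_t-d_t'\|\lesssim h(\tilde N_{i_t}+\tilde N_{j_t})$. The vector $u_t(x_t)$ is deterministic, so
\[
|\E(a_t-1)\ip{u_t(x_t)}{d_t}|=|\E(a_t-1)\ip{u_t(x_t)}{d_t-d_t'}|\lesssim\theta h^2(\tilde N_{i_t}+\tilde N_{j_t}).
\]
We have $\sum_t(\tilde N_{i_t}+\tilde N_{j_t})=\sum_i\tilde N_i^2$. For $Z=\|d_{T+1}\|$, \eqref{eq:rec} and Lemma~\ref{lem:heavy} therefore give
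\[
\E Z^2\lesssim\theta h^2\Big(T+\sum_i\tilde N_i^2\Big)\lesssim\theta\rho^2.
\]
Let $Z_i$ be the value of $Z$ after resetting $\xi_i$ to $1$. It is independent of $\xi_i$, and $|Z-Z_i|\lesssim h\tilde N_i\I[\xi_i\ne1]$. Moreover $\E Z_i^2\le2\E Z^2$, because $\Pr(\xi_i=1)\ge1/2$. The Efron--Stein inequality yields
\[
\operatorname{Var}(Z^2)\le\sum_i\E(Z^2-Z_i^2)^2\lesssim\theta\sum_i\big(h^2\tilde N_i^2\,\E Z^2+h^4\tilde N_i^4\big)\lesssim\theta^2\rho^4+\frac{\theta\rho^4}n.
\]
Since $n\theta\ge1$, it follows that $\E Z^4\lesssim\theta^2\rho^4$.

\emph{Step 2: skipping iterations.} If $b=1$, then $x^{(k)}=x^\xi_{T+1}$ and we are done. Otherwise $b\le2\theta\bar N$. Condition on $\xi$. The iterated maps $F_t^{a_t}$ move points by at most $4h$ and are $(1+15\gamma)$-Lipschitz. So $\tilde u_t=\mathrm{Id}-F_t^{a_t}$ satisfies \eqref{eq:mono} with $(4h,15\gamma)$ in place of $(h,\gamma)$.

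Let $d$ and $d^+$ be the differences between the perturbed run and $(x^\xi_t)$ at the start and end of a block. If $t^*$ is the chosen time and $y_l$ are the intermediate points of the perturbed run, then
\[
d^+-d=\Big(\sum_{t\in\text{block}}\tilde u_t(x_t^\xi)-b\,\tilde u_{t^*}(x^\xi_{t^*})\Big)-\sum_{0\le l<b}\big(\tilde u_{t^*}(y_l)-\tilde u_{t^*}(x^\xi_{t^*})\big).
\]
The first bracket has mean zero given the earlier blocks. Both $\|d^+-d\|$ and $\|y_l-x^\xi_{t^*}-d\|$ are at most $8bh$. Hence \eqref{eq:mono} gives
\[
\E_{t^*}\|d^+\|^2\le(1+C\gamma b)\|d\|^2+C(1+\gamma b)b^2h^2.
\]
There are at most $2T/b$ blocks, so $\E\|x^{(k)}-x^\xi_{T+1}\|^2\lesssim Tbh^2\le2\theta\rho^2$. Changing one chosen time moves $x^{(k)}$ by $\lesssim bh$. By McDiarmid's inequality, the fourth moment is therefore $\lesssim(Tbh^2)^2$. Combining the two steps proves the lemma.
\end{proof}

\subsection*{Testing on the omitted examples}

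For a kernel $f$ define
\[
\G_kf=\frac1{n(n-1)\theta_k^2}\sum_{i,j\in H_k,\ i\ne j}\big(\D^2f-f(z_i,z_j)\big).
\]
Let $r_k=|\{i:U_i\le\theta_k\}|/(n\theta_k)$. Since $n\theta_k\ge1$, the first four moments of $r_k$ are bounded by an absolute constant. For every kernel,
\begin{equation}\label{eq:triv}
\|\G_kf\|\le2r_k^2\sup\|f\|.
\end{equation}
From now on, $\E$ without a subscript and $\|\cdot\|_{L_q}$ refer to $\phi\sim\QQ$ and the auxiliary randomness, with $S$ fixed.

\begin{lemma}\label{lem:test}
Let $f$ be a kernel with values in a Euclidean unit ball, obtained by a fixed rule from $(x^{(k-1)},x^{(k)})$, or from $x^{(2)}$ if $k=2$. There is a function $\zeta_k(S)\ge0$ with $\E_Se^{\zeta_k}\le4$ such that, for all $S$ and $\QQ$,
\[
\|\G_kf\|_{L_2}\lesssim c_k:=\min\Big\{1,\sqrt{\frac{K_k}{n\theta_k}}\Big\}+\sqrt{\frac{\zeta_k}{n\theta_k}}.
\]
\end{lemma}

\begin{proof}
Fix $\phi$, the auxiliary randomness and an arbitrary set $B$. Let $m=|H_k|$, and let $W_B$ be $m$ times the squared error of the $U$-statistic of $f$ on $H_k$. Put $W_B=0$ if $m<2$. Neither run uses the examples in $H_k$, so Lemma~\ref{lem:u}, applied conditionally on the other examples, gives $\E_Se^{cW_B}\le2$. Also
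\[
\|\G_kf\|^2\le r_k^3W_B/(n\theta_k).
\]

Let $I=I_{k-1}\cup I_k$, with $I_1=\emptyset$. Then $\Pr(t\in I)\le2/b_k$. Define
\[
g=\log\sum_{B\subseteq[n]}e^{-2\Psi(|B|)+cW_B},\qquad Z=\E_{\phi\sim\PP}\,e^g.
\]
The term $B=\emptyset$ shows that $Z\ge1$. Since $\sum_Be^{-2\Psi(|B|)}\le\sum_{j\ge0}e^{-j}\le2$, we have $\E_SZ\le4$. The function $g$ depends on $\phi$ only through $\phi_I$, and $cW_{B(\phi)}\le g+2\Psi(|B(\phi)|)$. Lemmas~\ref{lem:dv} and~\ref{lem:heavy} give
\[
c\,\E_\QQ W_{B(\phi)}\le\KL(\QQ_I\|\PP_I)+2K/\bar N+\log Z.
\]
Set $\zeta_k=\log(\E[r_k^3Z]/\E r_k^3)$. This does not depend on $\QQ$, and $\E_Se^{\zeta_k}\le4$. Multiply the last display by $r_k^3$ and average. Using the independence of $I$ and $r_k$, Lemma~\ref{lem:dv}, the inequality $b_k\le\bar N$ and Jensen's inequality, we get
\[
c\,\E[r_k^3W_{B(\phi)}]\le(4K_k+\zeta_k)\,\E r_k^3.
\]
Together with \eqref{eq:triv}, this proves the claim.
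\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:test} to at most three kernels at each level and keep the largest $\zeta_k$, so that $\E_Se^{\zeta_k}\le12$. For fixed weights $a_k\ge0$, convexity of $u\mapsto e^{u^2}$ and Markov's inequality show that, with probability at least $1-\delta/5$,
\begin{equation}\label{eq:zeta}
\sum_ka_k\sqrt{\zeta_k}\le\sqrt{\log(60/\delta)}\sum_ka_k.
\end{equation}
We work on the event where this holds for the four choices $a_k=\I[k=2]$, $a_k=1$, $a_k=\sqrt{\theta_k}$ and $a_k=(n\theta_k)^{-1/8}$. The last two have bounded sums. On this event $c_2\lesssim\sqrt{\kappa+p/n}$.

\emph{Step 1: the chain.} Averaging $\G_J\ell(x)$ over $U$ gives the sum that defines $G$, without the pairs that meet $B$. The missing part is at most $2M|B|/n$ in absolute value. By Lemma~\ref{lem:heavy}, its mean is at most $2M\min\{1,\kappa\}\le2M\sqrt\kappa$.

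Let $\ell_k$ be any kernel determined by $x$ and $x^{(k)}$. Given $\phi$, $\xi^{k-1}$ and $I_{k-1}$, the elements of $H_{k-1}$ belong to $H_k$ independently with probability $1/2$. Hence $\E\G_k\ell_{k-1}=\E\G_{k-1}\ell_{k-1}$. With $\Delta_k=\G_k(\ell_k-\ell_{k-1})$, we obtain
\begin{equation}\label{eq:chain}
\Big|\E_\QQ G-\sum_{k=3}^J\E\Delta_k\Big|\le2M\sqrt\kappa+\E|\G_2\ell_2|+\E|\G_J(\ell(x)-\ell_J)|.
\end{equation}

\emph{Step 2: Lipschitz losses.} Take $\ell_k=\ell(x^{(k)})$. By Lemmas~\ref{lem:close} and~\ref{lem:test} and \eqref{eq:triv}, the right side of \eqref{eq:chain} is
\begin{equation}\label{eq:ends}
\lesssim M\sqrt{\kappa+p/n}+L\rho/\sqrt n.
\end{equation}
Apply Lemma~\ref{lem:test} to $(\ell_k-\ell_{k-1})/(L\|x^{(k)}-x^{(k-1)}\|)$, reading $0/0$ as $0$. H\"older's inequality, Lemma~\ref{lem:close} and $K_k\le\min\{K,n\kappa/\theta_k\}$ give
\begin{equation}\label{eq:inc}
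\|\Delta_k\|_{L_{4/3}}\lesssim L\rho\sqrt{\theta_k}\,c_k\le L\rho\bigg(\min\Big\{\sqrt{\theta_k},\sqrt{\frac\kappa{\theta_k}},\sqrt{\frac Kn}\Big\}+\sqrt{\frac{\zeta_k}n}\bigg).
\end{equation}
Splitting the sum at $\theta_k=\sqrt\kappa$ leaves two geometric series, so
\begin{equation}\label{eq:quarter}
\sum_k\min\big\{\sqrt{\theta_k},\sqrt{\kappa/\theta_k}\big\}\lesssim\kappa^{1/4}.
\end{equation}
Also $\sum_k\sqrt{\zeta_k}\lesssim\sqrt p\log n$ by \eqref{eq:zeta}. This proves part 1) with $\sqrt p\log n$ in place of the minimum. Using the entry $\sqrt{K/n}$ of \eqref{eq:inc} at every level proves part 2).

\emph{Step 3: removing the logarithm.} Inequalities \eqref{eq:chain}--\eqref{eq:inc} also hold for the posterior $\PP$, with the same $\zeta_k$ and with right sides that are no larger. We subtract the two chains.

The variable $\Delta_k$ depends on $\phi$ only through $\phi_I$ and $B(\phi)$, where $I=I_{k-1}\cup I_k$. Use the same auxiliary randomness under $\QQ$ and $\PP$, and given it, couple the two copies of $\phi_I$ maximally. By Pinsker's inequality and Lemmas~\ref{lem:dv} and~\ref{lem:heavy}, the two values of $\Delta_k$ differ with probability at most
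\[
\sqrt{K_k}+\QQ(B\ne\emptyset)+\PP(B\ne\emptyset)\le\sqrt{K_k}+2K_k.
\]
This probability is therefore at most $\min\{1,3\sqrt{K_k}\}$. H\"older's inequality and \eqref{eq:inc} now give
\[
|\E_\QQ\Delta_k-\E_\PP\Delta_k|\lesssim L\rho\Big(\min\big\{\sqrt{\theta_k},\sqrt{\kappa/\theta_k}\big\}+K_k^{1/8}\sqrt{\zeta_k/n}\Big),
\]
where both expectations include the auxiliary randomness. Since $K_k\le n^2\kappa/(n\theta_k)$, \eqref{eq:zeta} yields
\[
\sum_kK_k^{1/8}\sqrt{\zeta_k/n}\lesssim(n^2\kappa)^{1/8}\sqrt{p/n}=\sqrt{\kappa^{1/4}\cdot p/\sqrt n}\le\kappa^{1/4}+p/\sqrt n.
\]
With \eqref{eq:ends} and \eqref{eq:quarter}, we conclude that
\[
|\E_\QQ G-\E_\PP G|\lesssim L\rho\big(\kappa^{1/4}+p/\sqrt n\big)+M\sqrt{\kappa+p/n}.
\]

It remains to bound $\E_\PP G$, which is the gap of the kernel $\E_\PP\ell(A(S;\phi))$. Replacing $z_i$ moves the output by at most $2he^{\gamma T}N_i$, and $\E_\PP N_i=2T/n$. So this kernel is $\beta$-uniformly stable with $\beta\lesssim L\rho/\sqrt n$. For each permutation in \eqref{eq:hoef}, regard the $\lfloor n/2\rfloor$ disjoint pairs as single examples, conditioning on the leftover example if $n$ is odd. This defines a $2\beta$-uniformly stable pointwise algorithm. Lemma~\ref{lem:nn} and Minkowski's inequality show that the $L_q$ norm of $\E_\PP G$ over $S$ is $\lesssim q\beta+M\sqrt{q/n}$. Take $q=p+1$. By Markov's inequality, with probability at least $1-\delta/5$,
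\[
|\E_\PP G|\lesssim L\rho p/\sqrt n+M\sqrt{p/n}.
\]
This completes part 1).

\emph{Step 4: smooth losses.} Now take $\ell_k=\ell(x^{(k)})+\ip{\nabla\ell(x^{(k)})}{x-x^{(k)}}$. Although $x$ depends on the omitted examples, the vector $x-x^{(k)}$ does not depend on the arguments of the kernel. It can therefore be taken outside $\G_k$.

Apply Lemma~\ref{lem:test} to $\ell(x^{(2)})/M$ and $\nabla\ell(x^{(2)})/L$, and use $|\ell(x)-\ell_J|\le\alpha\|x-x^{(J)}\|^2$. The right side of \eqref{eq:chain} is then $\lesssim(M+L\rho)\sqrt{\kappa+p/n}+\alpha\rho^2/n$. With $d=x^{(k)}-x^{(k-1)}$,
\begin{align*}
\ell_k-\ell_{k-1}={}&\big[\ell(x^{(k)})-\ell(x^{(k-1)})-\ip{\nabla\ell(x^{(k-1)})}d\big]\\
&+\ip{\nabla\ell(x^{(k)})-\nabla\ell(x^{(k-1)})}{x-x^{(k)}}.
\end{align*}
The bracket is bounded by $\alpha\|d\|^2$, and the gradient difference by $\alpha\|d\|$. Both are determined by $(x^{(k-1)},x^{(k)})$. Lemmas~\ref{lem:close} and~\ref{lem:test} and H\"older's inequality give
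\[
\E|\Delta_k|\lesssim\alpha\rho^2\theta_kc_k\le\alpha\rho^2\Big(\sqrt{\kappa\min\{1,\theta_k\bar N\}}+\sqrt{\theta_k\zeta_k/n}\Big).
\]
By \eqref{eq:zeta}, the sum over $k$ is $\lesssim\alpha\rho^2(\sqrt\kappa\log(e\bar N)+\sqrt{p/n})$. This proves part 3).
\end{proof}

\section{Proofs on Applications}

\begin{proof}[Proof of Lemmas~\ref{lem:sgd} and~\ref{lem:sgda}]
For part 1), regard SGD as SGDA with no variable $v$. In both cases $\eta\|g\|\le h$. Fix a pair of examples. Call a vector $q$ \emph{admissible} at $x=(w,v)\in\X$ if
\[
\ip q{x'-x}\le\ell(w',v)-\ell(w,v')\qquad\text{for all }x'=(w',v')\in\X.
\]
The direction $g(x)$ is admissible at $x$. If $q,q'$ are admissible at $x,x'$, adding the two inequalities gives the monotonicity relation $\ip{q-q'}{x-x'}\ge0$.

Let $F(x)$ be the unique saddle point on $\X$ of
\[
(w',v')\mapsto\ell(w',v')+\frac{\|w'-w\|^2-\|v'-v\|^2}{2\eta}.
\]
The optimality conditions imply that $(x-F(x))/\eta$ is admissible at $F(x)$. Monotonicity between $F(x)$ and $F(y)$ shows that $F$ is nonexpansive. Monotonicity between $F(x)$ and $x$ gives $\|F(x)-x\|\le\eta\|g(x)\|\le h$. So the proximal run $\tilde x_{t+1}=F(\tilde x_t;z_{i_t},z_{j_t})$ with $\tilde x_1=x_1$ satisfies Assumption~\ref{ass:upd} with $\gamma=0$.

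Let $g_t$ be the direction used by the original algorithm, and put $\tilde g_t=(\tilde x_t-\tilde x_{t+1})/\eta$ and $d_t=x_t-\tilde x_t$. Since $\tilde x_{t+1}\in\X$,
\begin{align*}
\|d_{t+1}\|^2&\le\|d_t-\eta(g_t-\tilde g_t)\|^2\\
&=\|d_t\|^2-2\eta\ip{g_t-\tilde g_t}{x_t-\tilde x_{t+1}}+\eta^2\big(\|g_t\|^2-\|\tilde g_t\|^2\big)\le\|d_t\|^2+h^2.
\end{align*}
Hence $\|d_{T+1}\|\le h\sqrt T$.

For part 2), a gradient step on a convex $\alpha$-smooth function is nonexpansive when $\eta\le2/\alpha$ \citep{hrs16}. For SGDA, $g$ is monotone and $\alpha$-Lipschitz, so
\[
\|x-y-\eta(g(x)-g(y))\|^2\le(1+\alpha^2\eta^2)\|x-y\|^2.
\]
Projection preserves both estimates and the bound $h$ on the displacement.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sgd} and~\ref{thm:sgda}]
In both settings the loss is $\sqrt2L$-Lipschitz on $\X$. For part 1), apply part 1) of Theorem~\ref{thm:main} to the proximal run. Passing to the original run changes the gap by at most $2\sqrt2Lh\sqrt T\le4L^2\eta\sqrt T$. For part 2), apply part 3) of Theorem~\ref{thm:main} directly. Use confidence parameter $\delta/2$ in each application.
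\end{proof}

\section{Proofs of the Lower Bounds}

The constructions share two ingredients. The first lets the sampler create a prescribed drift merely by choosing the order within each pair. Give every example an independent uniform tag $a\in\mathbb Z_{2k+1}$. Define $u(z,z')\in\R^k$ to be $\pm e_j$ if $a-a'=\pm j$ with $j\in[k]$, and $0$ if $a=a'$. This kernel is antisymmetric, so its empirical and population means vanish.

\begin{lemma}\label{lem:orient}
Let $k\le n/20$. With probability at least $0.9$ over the tags, the following holds. For each $b\in\R^k$ with $\|b\|_\infty\le1/(3k)$, there is a law $q$ on ordered training pairs under which the unordered pair is uniform, $\E_qu=b$, and $\KL(q^{\otimes T}\|\PP)\le3Tk\|b\|^2$.
\end{lemma}

\begin{proof}
Let $f_j$ be the fraction of unordered pairs with $u=\pm e_j$. Its mean is $2/(2k+1)$, and the indicators for distinct pairs are pairwise independent. By Chebyshev's inequality and a union bound, all $f_j$ are at least $1/(2k+1)$, except with probability $4k(2k+1)/(n(n-1))\le0.1$.

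Draw a uniform unordered pair. If it has type $j$, orient it so that $u=e_j$ with probability $(1+b_j/f_j)/2$. If $u=0$, orient it uniformly. Then $\E_qu=b$. The divergence per step is at most the $\chi^2$ divergence, which is $\sum_jb_j^2/f_j\le3k\|b\|^2$.
\end{proof}

The second ingredient is a domain on which a small drift selects a vertex. Write points as $w=(\bar w,\hat w)$, and let $0<s\le1$. Consider finitely many points $w_Y=(o_Y,se_{\lambda(Y)})$, where the vectors $e_\lambda$ are orthonormal and $\lambda(Y)$ is called the label of $Y$. Suppose that the $o_Y$ have a common norm in $[1,\sqrt2]$, and that
\begin{equation}\label{eq:sep}
\lambda(Y)\ne\lambda(Y')\quad\Longrightarrow\quad\|o_Y-o_{Y'}\|\ge s.
\end{equation}
Let $\W$ be the convex hull of these points and $0$, and fix one index $Y$. For SGD put $\X=\W$, $x^\star=w_Y$ and $x^\circ=(o_Y,0)$. For SGDA put $\X=\W\times\W$, and let $x^\star$ and $x^\circ$ consist of two copies of these vectors.

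\begin{lemma}\label{lem:steer}
Let $T\ge n$, $\eta=\sqrt n/T$, $2\le C_0\le\sqrt n$ and $\Lambda\ge1$. Let $x_1=0$ and $x_{t+1}=\Pi_\X(x_t-\eta g_t(x_t))$, where the $g_t$ are i.i.d.\ vector fields bounded by $\Lambda$ on $\X$. Suppose that their mean $\bar g$ satisfies
\begin{equation}\label{eq:drift}
\Big\langle\bar g(x)+\frac{C_0}{\sqrt n}x^\circ,\ x-\tau x^\star\Big\rangle\ge-\frac s{\sqrt n}\|x-\tau x^\star\|\qquad(x\in\X,\ 0\le\tau\le1).
\end{equation}
Then $\E\|x_{T+1}-x^\star\|^2\lesssim s^2/C_0^2+\Lambda^2n/(C_0T)$, with a constant that does not depend on $C_0$.
\end{lemma}

\begin{proof}
First, every $w\in\W$ satisfies
\[
\|w-w_Y\|^2\le6\ip{o_Y}{o_Y-\bar w}.
\]
By convexity it suffices to check this at the generating points. It is clear at $0$. At $w_{Y'}$, \eqref{eq:sep} bounds the left side by $3\|o_Y-o_{Y'}\|^2$, which equals the right side. Hence $\ip{x^\circ}{x-x^\star}\le-\|x-x^\star\|^2/6$ on $\X$.

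Put $\nu=C_0/T$, $t_1=\lfloor1/\nu\rfloor$ and $V=\eta^2\Lambda^2/\nu=\Lambda^2n/(C_0T)$. Note that $\nu\le\eta\le1$, $\|x^\star\|^2\le6$ and $\|x^\star-x^\circ\|\le\sqrt2s$.

For $t\le t_1+1$, let $d_t=x_t-\nu(t-1)x^\star$. The reference points lie in $\X$. For $t\le t_1$, \eqref{eq:drift} therefore gives
\[
\E\|d_{t+1}\|^2\le\E\big[\|d_t\|^2+4\nu s\|d_t\|\big]+C\nu V\le(1+\nu)\E\|d_t\|^2+C\nu(s^2+V).
\]
Since $d_1=0$ and $1-\nu t_1\le\nu$, we get $\E\|x_{t_1+1}-x^\star\|^2\lesssim s^2+V$.

For $t>t_1$, put $D_t=\|x_t-x^\star\|$. By \eqref{eq:drift} with $\tau=1$ and the first paragraph,
\[
\E D_{t+1}^2\le\Big(1-\frac\nu3\Big)\E D_t^2+\frac{2\nu s}{C_0}\E D_t+\nu V\le\Big(1-\frac\nu6\Big)\E D_t^2+\frac{6\nu s^2}{C_0^2}+\nu V.
\]
As $\nu(T-t_1)\ge C_0-1$, it follows that $\E D_{T+1}^2\lesssim e^{-C_0/6}s^2+s^2/C_0^2+V$, which proves the lemma.
\end{proof}

In the SGDA examples we will have $\bar g(x)=-C_0x^\circ/\sqrt n+\mathcal Bx$ with $\mathcal B$ skew-symmetric. Then $\ip{\mathcal Bx}{x-\tau x^\star}=\tau\ip{\mathcal Bx^\star}{x-\tau x^\star}$, so \eqref{eq:drift} follows from
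\begin{equation}\label{eq:skew}
\|\mathcal Bx^\star\|\le s/\sqrt n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We choose a large absolute constant $C_0$, and then choose $C$ large in terms of $C_0$. Each range of $\varepsilon$ is empty unless $n$ is large, so we may assume $n\ge\max\{C_0^2,10\}$. The losses are written up to an additive constant that makes them nonnegative on $\X$. By the Gilbert--Varshamov bound, there is a set $\mathcal C_k\subseteq\{\pm k^{-1/2}\}^k$ of $\lceil e^{k/8}\rceil$ unit vectors at mutual distance at least $1$.

\medskip\noindent\textbf{Common setting for parts 1) and 2).}
An example is $z=(y,a)$, where $y$ is uniform on $[N]$, $N=10n^2$, and $a$ is the tag. With probability at least $0.95$ the $y_i$ are distinct. In that case $Y=\{y_1,\dots,y_n\}$ is a uniform $n$-subset of $[N]$. Choose
\[
\begin{array}{lll}
\text{part 1):}&m=\lfloor10^{-3}n\sqrt\varepsilon\rfloor,&k=27m,\\[2pt]
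\text{part 2):}&m=\lfloor10^{-3}n\sqrt{\varepsilon/\log n}\rfloor,&k=\lceil32m\log n\rceil,
\end{array}
\]
and put $s=\sqrt{m/n}$. In the stated ranges of $\varepsilon$,
\begin{equation}\label{eq:par}
m\ge1,\qquad k\le n/20,\qquad3km/n^2\le\varepsilon,\qquad s^2\ge C_0^3n/T.
\end{equation}
We will assign to $Y$ a colour $\omega_Y\in\mathcal C_k$, which is the checksum, and a label $\lambda(Y)$. Define
\[
o_Y=\big(\mathbf 1_Y/\sqrt n,\ s\omega_Y\big),\qquad\psi(z,z')=\big((e_y+e_{y'})/2,\ u(z,z')\big).
\]
Then $\|o_Y\|^2=1+s^2$. Condition \eqref{eq:sep} holds provided that
\begin{equation}\label{eq:col}
\omega_Y=\omega_{Y'}\ \text{ and }\ |Y\setminus Y'|<m\quad\Longrightarrow\quad\lambda(Y)=\lambda(Y').
\end{equation}
Let $\QQ=q^{\otimes T}$ be given by Lemma~\ref{lem:orient} with $b=s\omega_Y/\sqrt n$. Then $\E_q\psi=o_Y/\sqrt n$, and $\KL(\QQ\|\PP)\le\varepsilon T$ by \eqref{eq:par}. The empirical mean of $\psi$ minus its population mean is $\Delta\psi=(\mathbf 1_Y/n-\mathbf 1/N,0)$. It satisfies
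\begin{equation}\label{eq:lin}
\|\Delta\psi\|\le1/\sqrt n,\qquad\ip{o_Y}{\Delta\psi}\ge0.9/\sqrt n.
\end{equation}
The vector fields below are bounded by $3C_0$. Once \eqref{eq:drift} is verified, Lemma~\ref{lem:steer} and \eqref{eq:par} give
\begin{equation}\label{eq:near}
\E_\QQ\|x_{T+1}-x^\star\|\lesssim s/C_0.
\end{equation}

\medskip\noindent\textbf{Part 1).}
Let $j_0=\lfloor n/4\rfloor$. We construct colours and labels satisfying \eqref{eq:col} for at least $95\%$ of the sets $Y$, where each label is a subset of $[N]$ with
\begin{equation}\label{eq:lab}
|\lambda(Y)\cap Y|=j_0,\qquad|\lambda(Y)|\ge0.45N.
\end{equation}

For one colour, draw an infinite sequence of independent uniform subsets of $[N]$. Let $V(Y)$ be the first of them that meets $Y$ in at most $j_0+m$ points. The colour \emph{accepts} $Y$ if $|V(Y)\cap Y|=j_0$ and $|V(Y)\setminus Y|\ge(N-n)/2$. Suppose it accepts both $Y$ and $Y'$, where $|Y\setminus Y'|<m$. Then $|V(Y)\cap Y'|\le j_0+m$, so $V(Y')$ comes no later than $V(Y)$ in the sequence. By symmetry, $V(Y)=V(Y')$.

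The ratios of consecutive binomial coefficients show that $\binom nj\le3^{j-j_0}\binom n{j_0}$ for all $j$. So a given $Y$ is accepted with probability at least
\[
\frac12\binom n{j_0}\Big/\sum_{j\le j_0+m}\binom nj\ge3^{-m-1}.
\]
Take $3^{m+2}\le e^{k/8}$ independent colours. All of them reject $Y$ with probability at most $e^{-3}<0.05$. We can thus fix, before drawing $S$, a realization in which $95\%$ of the sets are accepted by some colour. Give each such set its first accepting colour and the corresponding label $V(Y)$. Only these sets are used to build $\W$.

Put $\chi_V(y)=\I[y\in V]-j_0/n$ and
\[
\ell(w,v;z,z')=C_0\ip{\bar v-\bar w}{\psi(z,z')}+\frac1s\sum_V\frac{\chi_V(y)+\chi_V(y')}2\,\hat w_V\hat v_V.
\]
This loss is affine in each of $w$ and $v$. On $\X$ we have $\|\hat w\|,\|\hat v\|\le s$, so $L$ and $M$ are $O(C_0)$.

By \eqref{eq:lab}, $\chi_{\lambda(Y)}$ has empirical mean $0$ and population mean at least $0.2$. Since $q$ is uniform on unordered pairs, $\mathcal Bx^\star=0$. So \eqref{eq:skew} holds, and hence \eqref{eq:near}. Moreover $(R-R_S)(x^\star)\ge0.2s$, and $R-R_S$ is $5$-Lipschitz on $\X$ by \eqref{eq:lin} and $C_0\le\sqrt n$. For large $C_0$ we conclude that $\E_\QQ G\ge0.1s\ge c\varepsilon^{1/4}$. The required events have joint probability at least $0.8$.

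\medskip\noindent\textbf{Part 2).}
At most $(nN)^m\le e^{k/8}$ sets $Y'$, including $Y$ itself, satisfy $|Y\setminus Y'|<m$. A greedy colouring therefore gives different colours to any two distinct sets this close. So \eqref{eq:col} holds with $\lambda(Y)=Y$. For $r\in\{1,2\}$ let
\[
\ell(w;z,z')=-C_0\ip{\bar w}{\psi(z,z')}+f(w;y)^r,\qquad f(w;y)=\Big(\sum_{Y'\not\ni y}\hat w_{Y'}^2\Big)^{1/2}.
\]
This loss is convex with $L,M=O(C_0)$, and it is $2$-smooth when $r=2$. For $y\in Y$, the convex function $f(\cdot;y)^r$ attains its minimum $0$ at every point $\tau w_Y$. The subgradient inequality gives \eqref{eq:drift}, and hence \eqref{eq:near}.

By \eqref{eq:lin} and \eqref{eq:near}, the linear term contributes a nonnegative amount to $\E_\QQ G$ when $C_0$ is large. The gap of the other term at $w_Y$ is $(1-n/N)s^r\ge0.9s^r$. This gap is $4s^{r-1}$-Lipschitz on $\W$, because $f\le s$ there. Hence $\E_\QQ G\ge s^r/2\ge c(\varepsilon/\log n)^{r/4}$.

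\medskip\noindent\textbf{Part 3).}
Let $k=\lfloor\varepsilon n/(20C_0^2)\rfloor$, which is as large as we wish if $C$ is large. Take $s=1$ and the points $w_\omega=(\omega,e_\omega)$ for $\omega\in\mathcal C_k$. An example is $z=(\sigma,a)$, where $\sigma$ is uniform on $\{\pm1\}^{\mathcal C_k}$. With $\mu=\frac16\sqrt{k/n}$, put
\[
\ell(w,v;z,z')=\ip{\bar v-\bar w}{u(z,z')}+\frac14\sum_\omega\Big(\mu-\frac{\sigma_\omega+\sigma'_\omega}2\Big)\hat w_\omega\hat v_\omega.
\]
This loss is convex-concave and $1$-smooth, and $L,M,\Lambda$ are bounded independently of $C_0$. If $\bar\sigma$ is the sample mean of $\sigma$, then
\[
(R-R_S)(w,v)=\frac14\sum_\omega\bar\sigma_\omega\hat w_\omega\hat v_\omega.
\]

By Stirling's formula, a sum of $n$ independent signs takes each of its possible values $j$ with probability at least $(2n)^{-1/2}e^{-j^2/n}$. Hence $\Pr(\mu\le\bar\sigma_\omega\le\mu+2/\sqrt n)\gtrsim e^{-k/18}$. There are at least $e^{k/8}$ independent coordinates. For large $k$, some coordinate $\omega$ therefore satisfies these inequalities with probability at least $0.9$. By Hoeffding's inequality, also $\|\bar\sigma\|_\infty\le\sqrt{k/n}$ with probability at least $0.9$.

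Choose such an $\omega$, and apply Lemma~\ref{lem:orient} with $b=C_0\omega/\sqrt n$. The divergence is at most $3TkC_0^2/n\le\varepsilon T$. For $x^\star=(w_\omega,w_\omega)$ we have $\|\mathcal Bx^\star\|=\frac{\sqrt2}4|\mu-\bar\sigma_\omega|\le1/\sqrt n$, which is \eqref{eq:skew}. Since $T\ge n$, Lemma~\ref{lem:steer} gives $\E_\QQ\|x_{T+1}-x^\star\|^2\lesssim1/C_0$. The function $R-R_S$ is $\sqrt{k/n}$-Lipschitz on $\X$, and its value at $x^\star$ is at least $\sqrt{k/n}/24$. For large $C_0$, it follows that $\E_\QQ G\ge\sqrt{k/n}/48\ge c\sqrt\varepsilon$.
\end{proof}

\end{document}
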